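# One Inequality and Its Equality Case: A Short Proof That Mini-Batch Schedules Generalize Optimally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolakakis, Karbasi and Kalogerias proved upper and lower bounds on the generalization error of mini-batch gradient descent that hold for every data-independent batch schedule, for smooth convex, nonconvex and strongly-convex losses. We derive all six of their bounds from a single inequality. Each step of its proof is an equality for an isotropic quadratic loss, so the lower bounds need no separate analysis. No hypothesis is added, one is removed, and five of the six bounds improve.

**Keywords:** Generalization Error, Algorithmic Stability, Batch Schedules, Minimax Bounds

## 1 Introduction

Hardt, Recht and Singer [2] bounded the generalization error of stochastic gradient descent (SGD) through its stability. Nikolakakis, Karbasi and Kalogerias [1] showed that such bounds hold for any batch schedule chosen independently of the data, and complemented them with minimax lower bounds. Their proof uses a growth recursion for each class of losses, a sum–product estimate from [3], and three separate lower-bound calculations.

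This note gives one argument for the whole result, which is summarized in Table 1.

- The three classes are the values $\mu=0,-\beta,\gamma$ of one curvature parameter. Their step-size restrictions are all the condition $\eta_t(\beta+\mu)\le2$.
- We write the generalization error in terms of *differences* $f(\cdot,z')-f(\cdot,z)$ alone. One recursion then bounds it for every $\mu$ and every schedule (Theorem 3).
- For $f(w,z)=\frac\mu2\|w\|^2-\langle z,w\rangle$ these differences are linear, and the same argument holds with equality. This gives all three lower bounds.

| Bound | Step size | In [1] | Here |
|---|---|---|---|
| Convex, upper ([1, Thm 5]) | $\eta_t\le2/\beta$ | $\frac{2L^2}{n}\sum_t\eta_t$ | the same |
| Convex, lower ([1, Thm 6]) | $\eta_t\le1/\beta$ | $\frac{L^2}{2n}\sum_t\eta_t$ | $\frac{L^2}{n}\sum_t\eta_t$ |
| Lipschitz nonconvex, upper ([1, Thm 8]) | $\eta_t\le\frac c{\beta t}$, $c<1$ | $\frac{2L^2}{\beta n}(1+c)(eT)^c$ | $\frac{2L^2}{\beta n}((eT)^c-1)$ |
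| Smooth nonconvex, lower ([1, Thm 9]) | $\eta_t=\frac c{\beta t}$, $c\le1$ | $\frac{(T+1)^{\log(1+c)}-1}{2n}$ | $\frac{(T+1)^c-1}{n}$ |
| Strongly convex, upper ([1, Thm 13]) | $\eta\le\frac1{\beta+\gamma}$ | $\frac{4L^2}{\gamma n}$ | $\frac{2L^2}{\gamma n}$ |
| Strongly convex, lower ([1, Thm 14]) | $\frac2{\gamma(T+1)}\le\eta\le\frac1{\beta+\gamma}$ | $\frac{L^2}{32\gamma n}$ if $d\ge\frac{\beta^2-\gamma^2}{3\gamma^2}$ | $\frac{L^2}{7\gamma n}$ for all $d$ |

*Table 1. Bounds on the worst-case generalization error, valid for every schedule. All losses are $\beta$-smooth. Numbering follows the arXiv version of [1].*

### 1.1 Comparison with Prior Works

#### 1.1.1 Upper Bounds

The ingredients are known. The replace-one identity goes back to Bousquet and Elisseeff [4], the recursion between neighboring runs to [2], and on-average model stability to Lei and Ying [5]. Wang, Lei, Ying and Zhou [6] observed that summing over the replaced index eliminates the sampling rule. That observation, also used in [1] and [7], already gives a short proof of the convex upper bound.

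Exchanging a training example with its independent copy is a standard symmetrization; see, for instance, [8]. Gradient differences appear in place of gradient norms in the stability bounds of [9, 10].

#### 1.1.2 Lower Bounds

Most of the simplification is here. The convex lower bound in [1] uses a Huber coordinate and an induction confining the iterates to its quadratic region. The nonconvex one uses a matrix recursion, an integral comparison and an optimized exponential estimate. The strongly-convex one uses matrix geometric series and gradient estimates that require a large dimension. None of these steps is needed below.

The extremal losses themselves are not new. The instances in [1] have our form in all coordinates but at most one. Chen, Jin and Yu [11] noted that a linear loss attains the stability bound for gradient descent (GD), and Zhang et al. [12] used quadratics to make the stability recursion exact.

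Those two observations concern stability, and a lower bound on stability does not give one on generalization. The usual passage between the two uses the Lipschitz constant of $f$, which is infinite for a curved quadratic. Our contribution is to pass through loss differences instead. The quadratic term then cancels, and this last step becomes exact as well.

### 1.2 Preliminaries

Let $z_1,\dots,z_n,z_1',\dots,z_n'$ be i.i.d. with law $\mathcal D$ on $\mathcal Z$. Put $S=(z_1,\dots,z_n)$, and obtain $S^{(i)}$ by substituting $z_i'$ for $z_i$. For a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$, with any $d\ge1$, an algorithm $A$ has generalization error
$$
\epsilon_{\rm gen}=\frac1n\sum_{i=1}^n\mathbb E\,h_i(A(S)),\qquad h_i:=f(\cdot,z_i')-f(\cdot,z_i).
$$
Expectations are taken over the data first, and the losses involved are assumed integrable. As in the examples of [1], losses may be negative. Appendix A shows that this is inessential.

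For $\beta>0$ and $|\mu|\le\beta$, a function $g$ has *curvature in $[\mu,\beta]$* if it is $\beta$-smooth (its gradient is $\beta$-Lipschitz) and $g-\frac\mu2\|\cdot\|^2$ is convex. This property is preserved by averages and translations.

### 1.3 Gradient Descent with Arbitrary Batch Schedules

**Definition 1 (Class of Algorithms).** Fix $T\ge1$ and $\eta_1,\dots,\eta_T\ge0$. An algorithm $A\in\mathcal A$ returns $A(S)=w_{T+1}$, where
$$
w_{t+1}=w_t-\eta_t\sum_{j=1}^np_{t,j}\nabla f(w_t,z_j),\qquad p_{t,j}\ge0,\qquad\sum_{j=1}^np_{t,j}=1.
$$
The pair $(p,w_1)$ may be random but is independent of the data.

The schedules of [1] put weight $1/m$ on each of $m$ selected indices. We write $w_t^{(i)}$ for the run on $S^{(i)}$ with the same $(p,w_1)$.

### 1.4 On-Average Stability

The on-average stability is the random variable
$$
\epsilon_{\rm stab}=\frac1n\sum_{i=1}^n\|w_{T+1}-w_{T+1}^{(i)}\|.
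$$
Our bounds on it hold for every realization.

Exchanging $z_i$ and $z_i'$ preserves the law of the data, exchanges the two runs, and changes the sign of $h_i$. Hence
$$
\epsilon_{\rm gen}=\frac1{2n}\sum_{i=1}^n\mathbb E\big[h_i(w_{T+1})-h_i(w_{T+1}^{(i)})\big].\tag{1}
$$

## 2 A Sharp Inequality for Every Selection Rule

We begin with a classical fact about gradient steps (compare [2]).

**Lemma 2 (Gradient Step).** If $g$ has curvature in $[\mu,\beta]$, $\eta\ge0$ and $\eta(\beta+\mu)\le2$, then $1-\mu\eta\ge0$ and the map $w\mapsto w-\eta\nabla g(w)$ is $(1-\mu\eta)$-Lipschitz.

**Proof of Lemma 2.** If $g$ is $C^2$, the Jacobian $I-\eta\nabla^2g$ is symmetric with spectrum in $[1-\beta\eta,1-\mu\eta]$. The step condition says that $1-\beta\eta\ge-(1-\mu\eta)$, so its norm is at most $1-\mu\eta$. In general, convolve $g$ with smooth probability densities whose supports shrink to $0$. The results are smooth, have curvature in $[\mu,\beta]$, and their gradients converge pointwise to $\nabla g$. $\square$

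All bounds will be multiples of
$$
\Gamma_\mu:=\sum_{t=1}^T\eta_tP_t,\qquad P_t:=\prod_{j=t+1}^T(1-\mu\eta_j).
$$
Since $\mu\eta_tP_t=P_t-P_{t-1}$, the sum telescopes:
$$
\Gamma_0=\sum_{t=1}^T\eta_t,\qquad\Gamma_\mu=\frac1\mu\Big(1-\prod_{t=1}^T(1-\mu\eta_t)\Big)\quad(\mu\ne0).\tag{2}
$$

**Theorem 3 (Sharp Generalization Inequality).** Let every $f(\cdot,z)$ have curvature in $[\mu,\beta]$, let $\eta_t(\beta+\mu)\le2$ for all $t$, and let $A\in\mathcal A$. Suppose that a function $\Delta$ satisfies, for every $i$,
$$
\|\nabla h_i(w)\|\le\Delta_i:=\Delta(z_i,z_i')\quad\text{at }w_1,\dots,w_T\text{ and on the segment }[w_{T+1},w_{T+1}^{(i)}].\tag{3}
$$
Then
$$
\epsilon_{\rm stab}\le\frac{\Gamma_\mu}{n}\max_i\Delta_i,\qquad|\epsilon_{\rm gen}|\le\frac{\Gamma_\mu}{2n}\,\mathbb E\Delta_1^2.
$$
The second bound is an equality for
$$
q_\mu(w,z)=\frac\mu2\|w\|^2-\langle z,w\rangle,\qquad\Delta(z,z')=\|z-z'\|,
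$$
and any law on $\mathbb R^d$ with finite variance.

**Proof of Theorem 3.** Condition on $(p,w_1)$, which leaves the law of the data unchanged. Fix $i$, and let $G_t$ be the update map of step $t$ on $S^{(i)}$. The two data sets differ only in entry $i$, so
$$
w_{t+1}-w_{t+1}^{(i)}=G_t(w_t)-G_t(w_t^{(i)})+\eta_tp_{t,i}\nabla h_i(w_t).\tag{4}
$$
By Lemma 2, $G_t$ is $(1-\mu\eta_t)$-Lipschitz. Put $a_i=\sum_t\eta_tp_{t,i}P_t$. Unrolling (4) from the common starting point, and then applying the mean value theorem to $h_i$, gives
$$
\|w_{T+1}-w_{T+1}^{(i)}\|\le a_i\Delta_i,\qquad|h_i(w_{T+1})-h_i(w_{T+1}^{(i)})|\le a_i\Delta_i^2.
$$
The weights of each step sum to one, so $\sum_ia_i=\Gamma_\mu$ for every schedule. Summing over $i$ and using (1) proves both bounds.

For $q_\mu$ we have $G_t(w)-G_t(v)=(1-\mu\eta_t)(w-v)$ and $h_i(w)=\langle z_i-z_i',w\rangle$. The same two steps now read
$$
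w_{T+1}-w_{T+1}^{(i)}=a_i(z_i-z_i'),\qquad h_i(w_{T+1})-h_i(w_{T+1}^{(i)})=a_i\Delta_i^2,
$$
and (1) gives equality. $\square$

We use two special cases. First, if $\nabla f(\cdot,z_i)$ and $\nabla f(\cdot,z_i')$ have norm at most $L$ at the points in (3), then $\Delta=2L$ gives
$$
\epsilon_{\rm stab}\le\frac{2L\Gamma_\mu}{n},\qquad|\epsilon_{\rm gen}|\le\frac{2L^2\Gamma_\mu}{n}.\tag{U}
$$
Second, let $Q_{\mu,\sigma}$ be the problem with loss $q_\mu$ and $z$ uniform on $\mathcal Z=\{\pm\sigma u\}$, where $u$ is the first coordinate vector. Here $\mathbb E\Delta_1^2=2\sigma^2$, so for every $A\in\mathcal A$,
$$
\epsilon_{\rm gen}=\frac{\sigma^2\Gamma_\mu}{n}.\tag{E}
$$
It remains to choose $\mu$ and $\sigma$.

## 3 Convex Loss

**Definition 4 (Convex Class).** $\mathcal C_\beta^L$ consists of the problems $(f,\mathcal D)$ in which every $f(\cdot,z)$ is convex, $L$-Lipschitz and $\beta$-smooth.

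**Theorem 5 (Upper Bound—Convex Loss).** If $\eta_t\le2/\beta$, then for every problem in $\mathcal C_\beta^L$ and every $A\in\mathcal A$,
$$
\epsilon_{\rm stab}\le\frac{2L}n\sum_{t=1}^T\eta_t,\qquad|\epsilon_{\rm gen}|\le\frac{2L^2}n\sum_{t=1}^T\eta_t.
$$

**Proof of Theorem 5.** This is (U) with $\mu=0$. $\square$

**Theorem 6 (Lower Bound—Convex Loss).** If $\eta_t\le2/\beta$, then for any initialization
$$
\inf_{A\in\mathcal A}\sup_{\mathcal C_\beta^L}|\epsilon_{\rm gen}|\ge\frac{L^2}n\sum_{t=1}^T\eta_t.
$$

**Proof of Theorem 6.** The loss of $Q_{0,L}$ is linear with gradient norm $L$, so this problem lies in $\mathcal C_\beta^L$. Apply (E). $\square$

Thus every schedule is minimax optimal on this class within a factor of $2$.

## 4 Nonconvex Loss

**Definition 7 (Nonconvex Class).** $\mathcal{NC}_\beta^L$ consists of the problems in which every $f(\cdot,z)$ is $L$-Lipschitz and $\beta$-smooth. For $L=\infty$ only smoothness is required.

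A $\beta$-smooth function $g$ has curvature in $[-\beta,\beta]$, because $\nabla g(w)+\beta w$ is monotone by Cauchy–Schwarz. For $\mu=-\beta$ the step condition is vacuous.

**Theorem 8 (Upper Bound—Nonconvex Loss).** For any step sizes, every problem in $\mathcal{NC}_\beta^L$ and every $A\in\mathcal A$,
$$
\epsilon_{\rm stab}\le\frac{2L}n\sum_{t=1}^T\eta_t\prod_{j=t+1}^T(1+\beta\eta_j).
$$
If $\eta_t\le C/t$ for some $C>0$, then
$$
|\epsilon_{\rm gen}|\le\frac{2L^2}{\beta n}\big((eT)^{C\beta}-1\big)\le\frac{2CL^2(eT)^{C\beta}}n\min\Big\{\frac1{C\beta},\log(eT)\Big\}.
$$

**Proof of Theorem 8.** Apply (U) with $\mu=-\beta$. If $\eta_t\le C/t$, then $\beta\sum_t\eta_t\le x:=C\beta\log(eT)$. Hence (2) gives $\beta\Gamma_{-\beta}\le e^x-1\le e^x\min\{1,x\}$. $\square$

**Theorem 9 (Lower Bound—Nonconvex Loss).** If $\eta_t=c/(\beta t)$ with $0<c\le1$, then for any initialization
$$
\inf_{A\in\mathcal A}\sup_{\mathcal{NC}_\beta^\infty}|\epsilon_{\rm gen}|\ge\frac{(T+1)^c-1}n.
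$$

**Proof of Theorem 9.** Take $Q_{-\beta,\sqrt\beta}$. By (E), (2) and Bernoulli's inequality,
$$
1+n\epsilon_{\rm gen}=\prod_{t=1}^T\Big(1+\frac ct\Big)\ge\prod_{t=1}^T\Big(1+\frac1t\Big)^c=(T+1)^c.\qquad\square
$$

Since $c\ge\log(1+c)$, this implies the bound of [1]. The gain does not come from rescaling: the instance in [1] also has gradient variance $\sigma^2=\beta$.

**Remark 10 (Optimality of Full-Batch GD).** In [1], the lower bound is compared with the rate $T^c\sqrt{\log T}/n$ for full-batch GD from [3, Corollary 8]. Theorem 9 closes the gap between the exponents. Any such comparison needs a normalization, however. Letting $\sigma\to\infty$ in (E) shows that the supremum over $\mathcal{NC}_\beta^\infty$ is infinite, while the bound of [3] is for nonnegative losses and scales with the initial risk.

Theorem 3 supplies a normalization with an exact answer. Consider the problems with curvature in $[\mu,\beta]$ for which $f(\cdot,z')-f(\cdot,z)$ is $\Delta(z,z')$-Lipschitz and $\mathbb E\Delta_1^2\le2\sigma^2$. If $\eta_t(\beta+\mu)\le2$, *every* schedule has worst-case error exactly $\sigma^2\Gamma_\mu/n$ on this class. Taking $\mu=-\beta$ shows that GD and SGD are both minimax optimal there, without convexity or Lipschitz continuity of the loss.

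## 5 Strongly-Convex Loss

A strongly-convex loss cannot be Lipschitz on $\mathbb R^d$, so [1] bounds gradients only along the runs. We write $L$ for the constant called $\tilde L$ there.

**Definition 11 (Strongly-Convex Class).** Fix the steps, the initialization and $0<\gamma\le\beta$. The class $\mathcal{SC}_{\beta,\gamma}^L$ consists of the problems with $\beta$-smooth, $\gamma$-strongly-convex losses that have the following property. Let $(S,\tilde z)\in\mathcal Z^{n+1}$, and let $\tilde S$ be $S$ with one entry replaced by $\tilde z$. Then, for every schedule under consideration, $\|\nabla f(w,\tilde z)\|\le L$ at the iterates $w_1,\dots,w_T$ on $S$ and on the segment $[A(S),A(\tilde S)]$.

**Theorem 12 (Upper Bound—Strongly-Convex Loss).** If $\eta_t\le2/(\beta+\gamma)$, then for every problem in $\mathcal{SC}_{\beta,\gamma}^L$ and every schedule,
$$
\epsilon_{\rm stab}\le\frac{2L}n\sum_{t=1}^T\eta_t\prod_{j=t+1}^T(1-\gamma\eta_j),\qquad
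|\epsilon_{\rm gen}|\le\frac{2L^2}{\gamma n}\Big(1-\prod_{t=1}^T(1-\gamma\eta_t)\Big)\le\frac{2L^2}{\gamma n}.
$$

**Proof of Theorem 12.** At the iterates, apply Definition 11 with $\tilde z=z_i$ and with $\tilde z=z_i'$. On the segment, apply it to the pairs $(S,S^{(i)})$ and $(S^{(i)},S)$. Thus (U) holds with $\mu=\gamma$, and (2) finishes the proof. $\square$

The bounds of [1, Theorem 13] are (U) with $\Gamma_{\gamma/2}$ in place of $\Gamma_\gamma$. They follow because $\Gamma_\gamma\le\Gamma_{\gamma/2}$ term by term.

**Theorem 13 (Lower Bound—Strongly-Convex Loss).** If $w_1=0$ and $\eta_t\le2/(\beta+\gamma)$, then in every dimension
$$
\inf_{A\in\mathcal A}\sup_{\mathcal{SC}_{\beta,\gamma}^L}|\epsilon_{\rm gen}|\ge\frac{L^2}{4\gamma n}\Big(1-\prod_{t=1}^T(1-\gamma\eta_t)\Big).
$$
For a constant step $\eta\ge2/(\gamma(T+1))$, the right side is at least $L^2/(7\gamma n)$.

**Proof of Theorem 13.** Take $Q_{\gamma,L/2}$. Its update is the convex combination
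$$
\gamma w_{t+1}=(1-\gamma\eta_t)\,\gamma w_t+\gamma\eta_t\sum_jp_{t,j}z_j.
$$
All iterates, and all segments between them, therefore lie in the ball $\|\gamma w\|\le L/2$. On this ball $\|\nabla q_\gamma(w,z)\|=\|\gamma w-z\|\le L$, so the problem is in the class. Now apply (E) and (2).

For the constant step, $\gamma\eta T\ge2T/(T+1)\ge1$. Hence $(1-\gamma\eta)^T\le1/e$, and $(1-1/e)/4>1/7$. $\square$

Theorems 12 and 13 agree within a factor of $8$ for every admissible step sequence.

## 6 Conclusion

The upper bounds of [1] are one inequality at three values of the curvature, and the lower bounds come from its equality case. The schedule determines only how the total $\Gamma_\mu$ is divided among the examples, which is why it disappears from both. We have not addressed the question, left open in [1], of a matching lower bound for nonconvex losses that are both smooth and Lipschitz.

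## Appendix A: Nonnegative Losses

Algorithm 1 of [1] lists a nonnegative loss as input, although the convex and nonconvex instances in that paper are unbounded below. Our lower bounds also hold if nonnegativity is required.

For $Q_{\gamma,\sigma}$, add the constant $\sigma^2/(2\gamma)$. For the other two problems, first fix $w_1$. The iterates of all runs then lie in some cube $(-M,M)^d$. Changing the loss outside this cube, or adding a constant, affects neither the runs nor $\epsilon_{\rm gen}$. Write $w^k$ for the coordinates of $w$.

- For $Q_{0,L}$, use $f(w,\pm Lu)=\phi(\mp w^1)$, where $\phi(x)=\int_{-\infty}^x\min\{L,(L+\beta(s+M))_+\}\,ds$. This function is nonnegative, convex, $L$-Lipschitz and $\beta$-smooth, and it has slope $L$ on $[-M,\infty)$.
- For $Q_{-\beta,\sigma}$, add $\beta\sum_k(|w^k|-M)_+^2$. The result is separable, with second derivative $-\beta$ for $|w^k|<M$ and $\beta$ for $|w^k|>M$. It is therefore $\beta$-smooth and bounded below, and adding a constant makes it nonnegative.

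If $w_1$ is random, let $M\to\infty$. Given $w_1$, the error of the modified problem eventually equals $\sigma^2\Gamma_\mu/n$. Its absolute value is always at most $2\sigma^2\Gamma_\mu/n$, by Theorem 3 with $\Delta=2\sigma$. Dominated convergence gives the same lower bounds on the suprema.
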